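\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\TW}{\mathrm{TW}_\beta}

\begin{document}

\title{\textbf{Finite $n$ Largest Eigenvalue Distribution of Gaussian $\beta$-Ensembles: an Exact Formula, and an Edgeworth Expansion Uniform for $(\log n)^2/n\le\beta\le n^2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $n\ge1$ and $\beta>0$ we express the distribution function of the largest eigenvalue of the Gaussian $\beta$-ensemble as the probability that a one-dimensional diffusion does not explode. From this formula we derive the first Edgeworth correction to the Tracy--Widom law, with a remainder that is uniform for $(\log n)^2/n\le\beta\le n^2$. The edge scaling is the usual one with $n$ replaced by $n+\frac12-\frac1\beta$. For large $n$ and all $\beta\ge(\log n)^2/n$, the Kolmogorov distance to the Tracy--Widom law is, up to absolute constants,
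\[
\min\bigl\{1,\ n^{-2/3}\bigl(\beta^{1/2}+\beta^{-2/3}\log^{5/3}(2+1/\beta)\bigr)\bigr\}.
\]
In that range it tends to zero if and only if $(\log n)^{5/2}/n\ll\beta\ll n^{4/3}$.
\end{abstract}

\section{Introduction}

To use a Tracy--Widom law in place of the distribution of a largest eigenvalue, one needs to know how large the matrix must be. The answer depends on the inverse temperature $\beta$, and an expansion in $n$ at fixed $\beta$ does not control this dependence. We first find an exact finite $n$ formula valid for all $\beta$, and then expand it with $n$ and $\beta$ varying together.

The Gaussian $\beta$-ensemble G$\beta$E$_n$ has the eigenvalue density
\begin{equation}\label{jpdf}
C_{n\beta}\exp\Bigl(-\frac\beta2\sum_{j=1}^n x_j^2\Bigr)\prod_{j<k}|x_j-x_k|^\beta .
\end{equation}
The cases $\beta=1,2,4$ are GOE$_n$, GUE$_n$ and GSE$_n$. We write $F_{n,\beta}(t)=\bP(\lambda_{\max}\le t)$ and, when $m>0$,
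\begin{equation}\label{scale}
\gamma=\frac2\beta,\qquad m=n+\frac12-\frac1\beta,\qquad
\tau(s)=\sqrt{2m}+2^{-1/2}m^{-1/6}s .
\end{equation}
The letter $B$ denotes a standard Brownian motion. A diffusion \emph{survives} if it does not reach $+\infty$ in finite time. We need two known results about the limit law.

\begin{thm}[Ram\'irez, Rider and Vir\'ag \cite{RRV}]\label{rrv}
For fixed $\beta>0$, $F_{n,\beta}(\tau(s))$ converges to the distribution function $F_\beta(s)$ of a random variable $\TW$. The variable $-\TW$ is the lowest Dirichlet eigenvalue of $-\partial_y^2+y+\sqrt{2\gamma}\,B'(y)$ on $(0,\infty)$. Moreover, $F_\beta(s_0)$ is the probability that
\begin{equation}\label{airy}
dp=(p^2-s)\,ds+\sqrt{2\gamma}\,dB,\qquad p(s_0)=-\infty,
\end{equation}
survives.
\end{thm}

\begin{thm}[Allez and Dumaz \cite{AD}]\label{ad}
As $\beta\to0$, the variable $\frac23\beta\,(\TW)_+^{3/2}+\log(\pi\beta)$ converges in law to the Gumbel distribution $\exp(-e^{-x})$.
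\end{thm}

Finite $n$ formulas for $\beta=1,4$ go back to Tracy and Widom \cite{TW}. Choup \cite{Ch1} found the first Edgeworth correction for $\beta=2$. In \cite{Ch2}, which is our starting point, he proposed closed forms for $\beta=1,4$ and deduced an expansion for $\beta=4$. For odd $n$ his symplectic formula is
\begin{equation}\label{choup}
F_{n,4}(t/\sqrt2)^2=\tfrac12F_{n,2}(t)\bigl(1+\cosh\sqrt{2ab}\bigr),\qquad
a=\int_t^\infty q_n,\quad b=\int_t^\infty p_n,
\end{equation}
where $q_n,p_n$ are the resolvent functions of the Hermite kernel.

Formula \eqref{choup} is not exact, and we do not use it. Indeed, for $n=1$ and $t\to\infty$,
\[
ab=\frac{e^{-t^2}}{\sqrt\pi}\Bigl(\frac1t-\frac1{t^3}+\cdots\Bigr),\qquad
1-F_{1,2}=\frac{e^{-t^2}}{\sqrt\pi}\Bigl(\frac1{2t}-\frac1{4t^3}+\cdots\Bigr).
\]
The right side of \eqref{choup} is therefore $1-(1+o(1))e^{-t^2}/(4\sqrt\pi\,t^3)$. This matches neither one Gaussian eigenvalue nor, if $n$ is read as indexing $(n-1)/2$ eigenvalues, the empty ensemble.

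The later work closest to ours keeps $\beta$ fixed. Johnstone and Ma \cite{JM} proved the rate $n^{-2/3}$ for GUE and for GOE of even size. Bornemann \cite{Bo} proved higher-order expansions for $\beta=2$ and derived them under hypotheses for $\beta=1,4$. Liu, Mao and Zhang \cite{LMZ} obtained all orders for unitary ensembles. The shift in \eqref{scale} occurs in the work of Forrester and Trinh \cite{FT} on the density for even $\beta$; see also \cite{FRS}. For varying $\beta$, Gumbel limits were proved by Pakzad \cite{Pa} in the regime $n\beta\to0$ and by Lambert \cite{La} when $n\beta$ tends to a constant.

\subsection{Statement of our results}

The first result is exact, and $n$ enters it only as a coefficient.

\begin{thm}\label{exact}
For every $n\ge1$, $\beta>0$ and $t\in\mathbb R$, $F_{n,\beta}(t/\sqrt2)$ is the probability that the nonnegative diffusion
\begin{equation}\label{theta}
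d\theta=(\theta^2-x\theta+n)\,dx+2\sqrt{\theta/\beta}\;dB,\qquad x\ge t,\quad\theta(t)=0,
\end{equation}
survives.
\end{thm}

To state the expansion, set
\[
\Gamma=\beta^{1/2}+\beta^{-2/3}\log^{5/3}(2+1/\beta),\qquad
\Delta=\Gamma n^{-2/3},\qquad N=n\min(1,\beta).
\]
Throughout, $c$, $C$, $n_0$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. In particular they do not depend on $\beta$.

\begin{thm}\label{edge}
If $n\ge n_0$ and $(\log n)^2/n\le\beta\le n^2$, then for all $s\ge-m^{2/3}$,
\[
\Bigl|F_{n,\beta}(\tau(s))-F_\beta\Bigl(s+\frac{s^2}{20\,m^{2/3}}\Bigr)
+\frac{3F_\beta''(s)}{20\,\beta\,m^{2/3}}\Bigr|\le C\Delta N^{-1/7}.
\]
\end{thm}

For fixed $\beta$, Taylor's formula turns the correction into
\[
m^{-2/3}\Bigl(\frac{s^2}{20}F_\beta'(s)-\frac3{20\beta}F_\beta''(s)\Bigr).
\]
For $\beta=1,2,4$ this is the first term of \cite{Bo}. The next theorem shows that $\Delta$ is the true size of the error in the Tracy--Widom approximation.

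\begin{thm}\label{rate}
If $n\ge n_0$ and $\beta\ge(\log n)^2/n$, then
\[
c\min(1,\Delta)\le\sup_{s\in\mathbb R}\bigl|F_{n,\beta}(\tau(s))-F_\beta(s)\bigr|\le C\min(1,\Delta).
\]
Along a sequence $\beta=\beta_n\ge(\log n)^2/n$, the supremum therefore tends to zero if and only if $n\beta/(\log n)^{5/2}\to\infty$ and $\beta/n^{4/3}\to0$.
\end{thm}

A nonlinear scaling reaches beyond the high temperature threshold. Let $I(x)=\int_1^x\sqrt{y^2-1}\,dy$ for $x\ge1$, and $I(x)=0$ otherwise.

\begin{cor}\label{gumbel}
If $n\to\infty$, $\beta\to0$ and $n\beta/(\log n)^2\to\infty$, then $2\beta m\,I(\lambda_{\max}/\sqrt{2m})+\log(\pi\beta)$ converges in law to the Gumbel distribution.
\end{cor}

Theorem \ref{exact} is proved in \S2. In \S3 we reduce survival to an event on a finite time interval. In \S4 we compare \eqref{theta} with \eqref{airy} and prove the remaining results. In \S5 we discuss the centering and the limits of the method.

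\section{Derivation of $F_{n,\beta}$}

We add a rank one perturbation and treat its strength as a space variable. Bloemendal and Vir\'ag \cite{BV} used this idea for the limit law.

Let $H_n$ be the symmetric tridiagonal matrix with independent entries, $N(0,\gamma)$ on the diagonal and $\chi_{\beta(n-j)}/\sqrt\beta$ in position $(j,j+1)$. By Dumitriu and Edelman \cite{DE}, the eigenvalues of $H_n/\sqrt2$ have density \eqref{jpdf}. Put
\[
G_n(t,\theta)=\bP\bigl(t-H_n-\theta e_1e_1^{T}\text{ is positive definite}\bigr).
\]
Then $G_n(t,0)=F_{n,\beta}(t/\sqrt2)$ and $G_1(t,\theta)=\Phi((t-\theta)/\sqrt\gamma)$, where $\Phi$ is the standard normal distribution function. For $\theta\ge0$,
\begin{equation}\label{sand}
G_n(t-\theta,0)\le G_n(t,\theta)\le G_1(t,\theta).
\end{equation}

\begin{lem}\label{pde}
The function $G_n$ is smooth and satisfies $\partial_tG_n+\mathcal L_nG_n=0$, where
\[
\mathcal L_n=\gamma\theta\,\partial_\theta^2+(\theta^2-t\theta+n)\,\partial_\theta .
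\]
\end{lem}

This is a form of the quantum Painlev\'e IV equation. Links between such equations and $\beta$-ensemble integrals are known \cite{Na,Ru}. We give a direct proof.

\begin{proof}
We use induction on $n$. We also show that $G_n$ and its derivatives decay faster than any power as $\theta\to+\infty$, locally uniformly in $t$. For $n=1$ all this follows by differentiation.

Let $k=n-1\ge1$ and $y=t-\theta-(H_n)_{11}$. Taking the Schur complement of the first entry gives
\[
G_n(t,\theta)=\int_0^\infty g\,U(t,y)\,dy,\qquad
U(t,y)=\int_0^\infty\rho(y,v)\,G_k(t,v)\,dv,
\]
where
\[
g=\frac{e^{-(t-\theta-y)^2/2\gamma}}{\sqrt{2\pi\gamma}},\qquad
\rho(y,v)=\text{const}\cdot y^{k/\gamma}v^{k/\gamma-1}e^{-yv/\gamma}.
\]
Here $\rho(y,\cdot)$ is the density of $(H_n)_{12}^2/y$. The function $U$ and its $t$-derivatives are bounded in $y$, which gives the smoothness and decay of $G_n$. Also $U$ increases in $y$, the function $yU_y$ is bounded, and both $U$ and $yU_y$ vanish as $y\to0$.

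From the formula for $\rho$,
\[
\partial_v(v\rho)=y\rho_y=\gamma^{-1}(k-yv)\rho,\qquad
\partial_v(v^2\rho)=k\rho_y-\gamma(y\rho_y)_y .
\]
The adjoint of $\mathcal L_k$ in the variable $v$ therefore satisfies
\[
\mathcal L_k^*\rho=\partial_v\bigl((t-y-v)v\rho\bigr)=\gamma(y\rho_y)_y+(ty-y^2-k)\rho_y .
\]
The boundary terms at $v=0$ vanish because $v\rho\to0$. By the induction hypothesis,
\[
U_t=-\gamma(yU_y)_y-(ty-y^2-k)U_y .
\]
Now integrate by parts in $y$, using $g_\theta=g_y=-g_t$ and $\gamma g_y=(t-\theta-y)g$. We obtain
\begin{gather*}
\partial_tG_n=\int_0^\infty(n-\theta y)\,gU_y\,dy,\qquad
\partial_\theta G_n=-\int_0^\infty gU_y\,dy,\\
\gamma\,\partial_\theta^2G_n=-\int_0^\infty(t-\theta-y)\,gU_y\,dy .
\end{gather*}
The lemma follows from $(n-\theta y)-\theta(t-\theta-y)-(\theta^2-t\theta+n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By the Yamada--Watanabe theorem, \eqref{theta} has a unique nonnegative solution up to explosion. By Lemma \ref{pde}, $G_n(x,\theta(x))$ is a bounded martingale. By \eqref{sand} its limit is $0$ on exploding paths, and is $1$ on surviving paths provided that
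\begin{equation}\label{unb}
x-\theta(x)\text{ is unbounded above on almost every surviving path.}
\end{equation}
Taking expectations then proves the theorem.

To prove \eqref{unb}, consider surviving paths on which $Y=\theta-x$ is bounded below. On these paths $\theta\to\infty$. Since $(\partial_x+\mathcal L_n)G_1=(n-1)\partial_\theta G_1\le0$, the process $\Phi(-Y/\sqrt\gamma)$ is a bounded supermartingale. It converges, and its quadratic variation $2\int\theta\,\Phi'(Y/\sqrt\gamma)^2dx$ is finite. Hence $Y\to+\infty$.

We have $dY=(\theta Y+n-1)\,dx+\sqrt{2\gamma\theta}\,dB$. In the clock $r=\int\theta\,dx$, which tends to infinity, this gives $Y_r\ge\int_0^rY-o(r)$. So eventually $Y_r\ge r$, and then $Y_r\ge r^2/4$. Since $\theta\ge Y$ for $x\ge0$, the original time $\int dr/\theta$ stays bounded. This contradicts survival.
\end{proof}

\section{Finite Time Expression of $F_\beta$}

Put $\ep=m^{-1/3}$, $x=\sqrt2\,\tau(s)$ and $\theta=\sqrt m\,(1+\ep p)$. Then \eqref{theta} becomes
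\begin{equation}\label{scaled}
dp=\bigl(p^2-s(1+\ep p)+\tfrac12\ep(\gamma-1)\bigr)ds+\sqrt{2\gamma(1+\ep p)}\,dB .
\end{equation}
Setting $\ep=0$ gives \eqref{airy}. We write $\mathcal P$ for $\partial_s$ plus the generator of \eqref{scaled}. Let
\[
K_*=C_0\bigl((1+\gamma)\log(2+\gamma+1/\gamma)\bigr)^{2/3},
\]
where $C_0$ is a large absolute constant. For $K\ge K_*$, the symbol $\omega(K)$ denotes any quantity bounded by $C\exp(-cK^{3/2}/(1+\gamma))$. The choice of $K_*$ lets $\omega(K)$ absorb the fixed powers of $K$, $\gamma$ and $1/\gamma$ that occur below.

\begin{lem}\label{tails}
Let $K\ge K_*$ and $0\le\ep\sqrt K\le\frac12$. Start \eqref{scaled} from $p_1$ at time $s_1$.
\begin{enumerate}
\item[(a)] If $s_1\ge-3K$ and $p_1\ge(s_1+4K)/\sqrt K$, the probability of survival is $\omega(K)$.
\item[(b)] If $s_1\ge K/2$, $0\le k\le\frac58$ and $p_1\le k\sqrt{s_1}$, the probability that $p$ ever reaches $(k+\frac18)\sqrt s$ is $\omega(K)$.
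\item[(c)] If $\ep=0$ and $s_1\le-K/2$, the probability of survival is $\omega(K)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $g(s)=(s+3K)/\sqrt K$ and $\phi=\exp(-K(p-g)/\gamma)$. For $p\ge g\ge0$ we have $s+K\le\sqrt Kp-2K$, so
\begin{align*}
\frac{\gamma\,\mathcal P\phi}{K\phi}
&=K^{-1/2}+(s+K)(1+\ep p)-p^2-\tfrac12\ep(\gamma-1)\\
&\le1+\sqrt Kp-2K-\tfrac12p^2<0 .
\end{align*}
Thus $p$ returns to $g$ with probability at most $\exp(-K^{3/2}/\gamma)$.

A surviving path must return. For $\ep>0$, \eqref{unb} gives $p<\ep s+1/\ep$ at arbitrarily large times, and $\ep<K^{-1/2}$. For $\ep=0$, a surviving path above $g$ would have drift at least $p^2/2$ and $B=o(p)$. It would eventually satisfy $p\ge\frac14\int p^2$, which forces explosion.

(b) Let $k'=k+\frac18$ and $\psi=\exp(s(p-k'\sqrt s)/4\gamma)$. Then
\[
\frac{4\gamma\,\mathcal P\psi}{\psi}=p-\tfrac32k'\sqrt s
+s\bigl(p^2-\tfrac34s(1+\ep p)+\tfrac12\ep(\gamma-1)\bigr).
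\]
Since $\ep\gamma\le s/4$ and $k'\le\frac34$, this is negative for $0\le p\le k'\sqrt s$. For $p<0$,
\[
\mathcal P\psi\le\frac{s(p^2+s)}{4\gamma}\,\psi\le C\frac{s^2}\gamma\,e^{-s^{3/2}/32\gamma}.
\]
The integral of this bound over $s\ge s_1$ is $\omega(K)$, and so is the initial value of $\psi$. As $\psi=1$ on the curve $p=k'\sqrt s$, optional stopping proves (b).

(c) Let $r=\sqrt K/2$. During a time $r^2$ we have $s\le-r^2$. The process $\arctan(p/r)$ then has drift at least $r-\gamma/r^2$ and total quadratic variation at most $2\gamma$. It increases by at most $\pi$ on a surviving path. Survival therefore has probability at most $\exp(-(r^3-\gamma-\pi)^2/4\gamma)$.
\end{proof}

Fix $K\ge K_*$ and put $T=4K$. For a continuous path $W$ on $[0,T]$, let $p$ solve
\begin{equation}\label{ric}
dp=(p^2-s-y)\,dy+\sqrt{2\gamma}\,dW,\qquad p(0)=-\infty .
\end{equation}
This makes sense path by path, since $p-\sqrt{2\gamma}\,W$ solves a Riccati equation with continuous coefficients. Define two sets of paths:
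\begin{align*}
E(s)&=\{W:\ p<12\sqrt K\text{ on }[0,T]\},\\
E^\circ(s)&=\{W:\ p<10\sqrt K\text{ on }[0,T],\ \ p(T)\le\tfrac12\sqrt{s+T}\}.
\end{align*}

\begin{lem}\label{finite}
Let $|s|\le2K$ and $W=B$. Each of $E(s)$ and $E^\circ(s)$ differs from the event of survival by an event of probability $\omega(K)$. The function $F_\beta$ is of class $C^3$, and
\begin{equation}\label{second}
F_\beta''(s)=\frac1{2\gamma}\,\bE\bigl[1_{E(s)}\,(B_T^2-T)\bigr]+\omega(K).
\end{equation}
For $j=1,2,3$,
\begin{equation}\label{der}
\sup_{\mathbb R}|F_\beta^{(j)}|\le C(K_*/\gamma)^{j/2},\qquad
\sup_{|s|\ge K/2}|F_\beta^{(j)}(s)|=\omega(K).
\end{equation}
\end{lem}

\begin{proof}
We first show that $p$ stays in $[\frac38\sqrt K,12\sqrt K]$ for all $y\in[3K,4K]$ with probability $\omega(K)$. Condition on $B$ up to time $3K$ and on its bridge over $[3K,4K]$. What remains is a constant drift $v$ with law $N(0,2\gamma/K)$. Suppose two values $v>\tilde v$ both keep the solution in the interval. The difference $d$ of the two solutions satisfies $d'\ge\frac34\sqrt K\,d+v-\tilde v$, so $v-\tilde v\le CKe^{-3K^{3/2}/4}$. A set of values of $v$ with this diameter has probability $\omega(K)$.

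Hence on $E(s)$, up to probability $\omega(K)$, we have $p\le\frac38\sqrt{s+y}$ at some $y\in[3K,4K]$. By Lemma \ref{tails}(b) the path then survives and has $p(T)\le\frac12\sqrt{s+T}$. Conversely, by Lemma \ref{tails}(a), survival implies $p<10\sqrt K$ on $[0,T]$, again up to probability $\omega(K)$. This proves the first assertion.

Let $\Pi_K(s)=\bP(B\in E(s))$. Changing $s$ adds a constant drift to $B$, so the Cameron--Martin formula gives
\begin{equation}\label{cm}
\Pi_K^{(j)}(s)=(-1)^j(T/2\gamma)^{j/2}\,\bE\bigl[1_{E(s)}\,\mathrm{He}_j(B_T/\sqrt T)\bigr],
\end{equation}
where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law. The same formula holds with the horizon $2T$ and the same event. By the Cauchy--Schwarz inequality and the first assertion, $\Pi_{2K}^{(j)}-\Pi_K^{(j)}=\omega(K)$ on $[-2K,2K]$ for $j\le3$.

Summing over $K,2K,4K,\dots$ shows that $F_\beta\in C^3$ and $F_\beta^{(j)}=\Pi_K^{(j)}+\omega(K)$ on $[-2K,2K]$. This gives \eqref{second}. For $K/2\le|s|\le2K$, Lemma \ref{tails}(b),(c) show that $E(s)$ or its complement has probability $\omega(K)$. Since $\mathrm{He}_j$ has mean zero, \eqref{cm} gives $F_\beta^{(j)}(s)=\omega(K)$. Increasing $K$ covers all $|s|\ge K/2$. The first bound in \eqref{der} follows from this and \eqref{cm} with $K=K_*$.
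\end{proof}

The next lemma is the source of the term $F_\beta''$ in the expansion.

\begin{lem}\label{noise}
Let $W_y=B_y-\kappa\int_0^yB_r\,dr$, where $0\le\kappa T\le c$. For $|s|\le2K$, both $\bP(W\in E(s))$ and $\bP(W\in E^\circ(s))$ equal
\[
F_\beta(s)-\kappa\gamma F_\beta''(s)+O(\kappa^2T^2)+\omega(K).
\]
\end{lem}

\begin{proof}
Inverting the relation between $W$ and $B$ gives $B=Y$, where
$Y_y=W_y+\kappa\int_0^ye^{\kappa(y-r)}W_r\,dr$. By Girsanov's theorem, the law of $W$ has density $e^X$ with respect to Wiener measure, with
\[
X=-\kappa\int_0^TY\,dW-\frac{\kappa^2}2\int_0^TY^2\,dy .
\]
Under Wiener measure, $X=-\frac\kappa2(W_T^2-T)+O(\kappa^2T^2)$ in $L^2$. Also $X$ is a quadratic Gaussian functional with $\|X\|_2=O(\kappa T)$, so $\|X\|_j\le Cj\kappa T$ for $j\ge2$. It follows that $\bE|e^X-1-X|=O(\kappa^2T^2)$. Now apply Lemma \ref{finite}.
\end{proof}

\section{Edgeworth Expansion for G$\beta$E$_n$}

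Unless stated otherwise, $n\ge n_0$ and $(\log n)^2/n\le\beta\le n^2$ in this section. Then $m\asymp n$ and $N\ge(\log n)^2$. Put
\begin{gather*}
K=C_1\bigl((1+\gamma)\log n\bigr)^{2/3},\qquad\delta=\ep^2,\qquad h=\ep\sqrt K,\\
\eta=\ep^3K^{5/2}+\ep^{5/2}K^{3/4}.
\end{gather*}
We take the absolute constant $C_1$ so large that $K\ge K_*$ and $\omega(K)=O(n^{-10})$. We have $h^3\asymp(\log n)/N\le N^{-1/2}$, so $h\to0$ uniformly in $\beta$. The symbol $o(\cdot)$ refers to $n\to\infty$ and is also uniform in $\beta$.

\subsection{A change of variables}

With $w=1+\ep p$ and $\xi=\delta s$, equation \eqref{scaled} reads
\begin{equation}\label{w}
dw=\bigl(\ep^{-1}wV_w+\tfrac12\ep^2(\gamma-1)\bigr)ds+\ep\sqrt{2\gamma w}\,dB,\qquad
V=\frac{w^2}2-(2+\xi)w+\log w .
\end{equation}
At $(w,\xi)=(1,0)$ we have $V_w=V_{ww}=0$, $V_{www}=2$ and $V_{w\xi}=-1$. The theorem of Chester, Friedman and Ursell \cite{CFU} on two coalescing critical points gives real analytic functions $f(w,\xi)$, $Z(\xi)$ and $V_0(\xi)$ near this point such that
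\begin{equation}\label{cfu}
V=\tfrac13f^3-Zf+V_0,\qquad f_w>0,\qquad f(1,0)=Z(0)=0 .
\end{equation}
Away from $w=1$ and for small $|\xi|$, $V$ is strictly increasing in $w$ and the cubic is strictly increasing in $f$. So $f$ extends analytically to $0<w\le2$, with $f\to-\infty$ as $w\to0$.

Define
\begin{gather*}
J=wf_w^2,\qquad R=\frac{f_\xi-\frac12f_w}{J}+\frac\gamma2\,\partial_f\log J,\\
A=\frac{1-Z'/J}{f^2-Z},\qquad\alpha=\int_{-\infty}^fA\,df .
\end{gather*}
Here $f_w$ and $f_\xi$ are the partial derivatives of $f(w,\xi)$. We regard $J$, $R$, $A$ and $\alpha$ as functions of $(f,\xi)$.

\begin{lem}\label{map}
We have $ZZ'^2=\xi+\xi^2/4$, and so $Z=\xi+\xi^2/20+O(\xi^3)$. The function $A$ is analytic. For $0<w\le2$ and $|\xi|\le c$, the functions $\alpha$, $\alpha_\xi$, $A_f$ and $(1+f^2)A$ are bounded, and
\begin{equation}\label{bounds}
\bigl|A-\tfrac3{40}\bigr|^2\le C\Bigl(\frac{f^2}{1+f^2}+\xi^2\Bigr),\qquad
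|R+\alpha-2bf|\le C(1+\gamma)(f^2+|\xi|),
\end{equation}
where $b=O(1+\gamma)$ depends only on $\gamma$.
\end{lem}

\begin{proof}
For $\xi>0$, $V$ has critical points $w_\pm$ with $w_+w_-=1$ and $w_++w_-=2+\xi$. They correspond to $f=\pm\sqrt Z$. Differentiating \eqref{cfu} in $\xi$ at these points gives $w_+-w_-=2Z'\sqrt Z$, which is the equation for $Z$. Differentiating twice in $w$ gives $2ff_w^2=1-w^{-2}$ there. Thus at both points
\[
J=\frac{w_+-w_-}{2\sqrt Z}=Z' .
\]
So $1-Z'/J$ vanishes on the smooth curve $f^2=Z$, and $A$ is analytic.

At $\xi=0$, with $z=w-1$, equation \eqref{cfu} gives $f^3=z^3-\frac34z^4+\frac35z^5+\cdots$. Hence
\[
f=z-\tfrac14z^2+\tfrac{11}{80}z^3+\cdots,\qquad J=1+\tfrac3{40}z^2+\cdots,
\]
and $A(0,0)=\frac3{40}$. From $w_\pm=1\pm\sqrt\xi+\frac12\xi+\cdots$ and $f(w_+,\xi)+f(w_-,\xi)=0$ we get $f_\xi(1,0)=-\frac14$. Thus $R(0,0)=-\frac34$. At $\xi=0$ we also have $df/(Jf^2)=dw/(1-w)^2$, so
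\[
\alpha(0,0)=\lim_{w\uparrow1}\Bigl(-\frac1f-\frac1{1-w}+1\Bigr)=\frac34 .
\]
Therefore $R+\alpha$ vanishes at the origin.

It remains to examine $f\to-\infty$. Put $D=(w-1)^2-\xi w$, which tends to $1$. By \eqref{cfu},
\[
w_f=\frac{(f^2-Z)w}{D},\quad\frac1J=\frac{(f^2-Z)^2w}{D^2},\quad
\frac{f_w}J=\frac{f^2-Z}D,\quad f_\xi=\frac{Z'f-V_0'-w}{f^2-Z}.
\]
Moreover $w\sim\exp(f^3/3-Zf+V_0)$. So $1/J$ and its first derivatives in $(f,\xi)$ decay faster than any power of $f$. It follows that $A,A_f,A_\xi=O(f^{-2})$ and $R=O((1+\gamma)f^2)$. These estimates give the bounds for large $|f|$, and Taylor's formula gives them for bounded $f$.
\end{proof}

\subsection{Comparison of the two diffusions}

Put
\[
\zeta(s)=\delta^{-1}Z(\delta s),\qquad\Psi=F_\beta-\frac{3\delta}{20\beta}F_\beta'' .
\]
The function $\zeta$ is the classical turning point variable for Hermite functions, which is also used in \cite{JM,Bo}.

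\begin{prop}\label{main}
For $|s_0|\le K$ and $\zeta_0=\zeta(s_0)$,
\[
\Psi(\zeta_0-C\eta)-Ch^4\le F_{n,\beta}(\tau(s_0))\le\Psi(\zeta_0+C\eta)+Ch^4 .
\]
\end{prop}

\begin{proof}
By Theorem \ref{exact}, the middle term is the survival probability of \eqref{w} started from $w(s_0)=0$. Since $n>\gamma$, comparison with a squared Bessel process of dimension greater than two shows that $w>0$ for $s>s_0$. Set $P=f/\ep$ and $\varrho=\ep^3(1+\gamma)$. Note that $\varrho\le h^3$ and $\varrho K\le\eta$. Stop the process when $P=11\sqrt K$ or $s=7K$.

\emph{Step 1: a new clock.} Let $dy=J\,ds$, and let $\tilde B$ be $\int\sqrt J\,dB$ read in the clock $y$. It\^o's formula and the identity $V_w=(f^2-Z)f_w$ give
\begin{equation}\label{P}
dP=(P^2-\zeta+\ep R)\,dy+\sqrt{2\gamma}\,d\tilde B .
\end{equation}
Since $d\zeta=(Z'/J)\,dy$ and $A(f^2-Z)=1-Z'/J$, a second application gives
\begin{equation}\label{clock}
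d(\zeta+\ep\alpha)=dy+\delta\sqrt{2\gamma}\,A\,d\tilde B+\ep^3(AR+\gamma A_f+\alpha_\xi/J)\,dy .
\end{equation}
The last term is $O(\varrho)\,dy$ by Lemma \ref{map}.

These formulas hold from any time $s_1>s_0$. As $\zeta+\ep\alpha=O(K)$, taking expectations in \eqref{clock} gives $\bE\int_{s_1}J\,ds\le CK$, uniformly in $s_1$. So the clock can be started with $y=0$ at $s_0$, where $P=-\infty$ and $\alpha=0$. We now also stop at $y=5K$, and continue $\tilde B$ after stopping by an independent Brownian motion. Then $\tilde B$ is a Brownian motion.

\emph{Step 2: replacing $A$ by a constant.} By \eqref{P},
\[
d(\ep\arctan f)=\Bigl(\frac{f^2-Z}{1+f^2}+O(\varrho)\Bigr)dy+\frac{\delta\sqrt{2\gamma}}{1+f^2}\,d\tilde B .
\]
Outside an event of probability $O(n^{-10})$, both $\tilde B$ and $\int d\tilde B/(1+f^2)$ are $O(\sqrt{K\log n})$ up to stopping. Since $\gamma\log n\le K^{3/2}$ and $Z=O(\delta K)$, we then have
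\[
\int\frac{f^2}{1+f^2}\,dy\le C(\ep+\delta K^2).
\]
By \eqref{bounds}, the same bound holds for the quadratic variation of $M=\int(A-\frac3{40})\,d\tilde B$. The exponential martingale inequality now gives
\[
\delta\sqrt{2\gamma}\,\sup|M|\le C\delta\sqrt{\gamma\log n}\,\sqrt{\ep+\delta K^2}\le C\eta
\]
outside another event of probability $O(n^{-10})$. We call the complement of these two events the good event. On it, \eqref{clock} yields
\begin{equation}\label{zeta}
\zeta=\zeta_0+y-\ep\alpha+\kappa\sqrt{2\gamma}\,\tilde B+O(\eta),\qquad\kappa=\tfrac3{40}\delta .
\end{equation}
In particular $s=s_0+y+o(K)\le\frac{13}2K$, so the process is not stopped at $s=7K$.

\emph{Step 3: pathwise comparison.} Insert \eqref{zeta} in \eqref{P}, use \eqref{bounds}, and complete the square by setting $Q=P+b\delta$. Since $b^2\delta^2=O(\eta)$, on the good event
\[
dQ=\bigl((1+O(\varrho))Q^2-\zeta_0-y+O(\eta)\bigr)dy+\sqrt{2\gamma}\,dW,\qquad
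W_y=\tilde B_y-\kappa\int_0^y\tilde B_r\,dr .
\]
Let $\lambda_\pm=(1\pm C\varrho)^{1/3}$, and rescale:
\[
Q^\pm(y)=\lambda_\pm Q(y/\lambda_\pm^2),\qquad W^\pm(y)=\lambda_\pm W(y/\lambda_\pm^2).
\]
Then $Q^\pm$ is driven by $\sqrt{2\gamma}\,dW^\pm$. For a suitable $C'$, the drift of $Q^+$ is at most $(Q^+)^2-(\zeta_0-C'\eta)-y$, and the drift of $Q^-$ is at least $(Q^-)^2-(\zeta_0+C'\eta)-y$.

Let $p^\pm$ solve \eqref{ric} with the path $W^\pm$ and $s=\zeta_0\mp C'\eta$. Comparison of ordinary differential equations gives $Q^+\le p^+$ and $Q^-\ge p^-$ as long as both sides are defined. To handle the initial value, start $p^+$ from a finite point tending to $-\infty$, and start $p^-$ from $-\infty$ at a positive time tending to $0$.

\emph{Step 4: survival.} The original variable $p=(w-1)/\ep$ increases with $P$, and $p=P+O(h\sqrt K)$ when $|P|\le12\sqrt K$. We argue on the good event.

Suppose $W^+\in E^\circ(\zeta_0-C'\eta)$. Then the process is not stopped before $y=T/\lambda_+^2$. At that stopping time $s\ge K$ and $p\le\frac58\sqrt s$. From such a state it explodes with probability $\omega(K)$, by Lemma \ref{tails}(b).

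Suppose $W^-\notin E(\zeta_0+C'\eta)$. Then the process is stopped at $P=11\sqrt K$, where $p\ge\frac{21}2\sqrt K\ge(s+4K)/\sqrt K$. From such a state it survives with probability $\omega(K)$, by Lemma \ref{tails}(a).

The strong Markov property therefore gives
\begin{align*}
F_{n,\beta}(\tau(s_0))&\ge\bP\bigl(W^+\in E^\circ(\zeta_0-C'\eta)\bigr)-Cn^{-10},\\
F_{n,\beta}(\tau(s_0))&\le\bP\bigl(W^-\in E(\zeta_0+C'\eta)\bigr)+Cn^{-10}.
\end{align*}
The paths $W^\pm$ have the form in Lemma \ref{noise}, with $\kappa\lambda_\pm^{-2}$ in place of $\kappa$. We have $\kappa T=O(h^2)$ and $\kappa\gamma=3\delta/(20\beta)$. By \eqref{der}, replacing $\lambda_\pm$ by $1$ costs $O(\varrho\delta K_*)=O(h^5)$. The proposition follows.
\end{proof}

\subsection{The size of $\TW$}

Let $\mu$ and $\sigma^2$ be the mean and variance of $\TW$, and put $K_0^2=\mu^2+\sigma^2$. The law of $\TW$ is log-concave, as observed by Baslingker and Krishnapur \cite{BK}. Indeed \eqref{jpdf} is log-concave on ordered configurations, and marginals and weak limits preserve this property. Standard bounds for log-concave densities (see \cite{LV}) give
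\begin{equation}\label{lc}
F_\beta'(s)\le\frac C\sigma\,e^{-c|s-\mu|/\sigma}\ \text{ for all }s,\qquad
F_\beta'(s)\ge\frac c\sigma\ \text{ for }|s-\mu|\le c\sigma .
\end{equation}
For log-concave laws, weak convergence implies convergence of moments.

Put $L=\log(2+1/\beta)$. For small $\beta$, Theorem \ref{ad} gives $\mu\asymp(L/\beta)^{2/3}$ and $\sigma\asymp\beta^{-2/3}L^{-1/3}$.

For the other values of $\beta$ we use the operator in Theorem \ref{rrv}. Almost surely, $B'$ is form bounded relative to $-\partial_y^2+y$ with arbitrarily small relative bound \cite[\S2]{RRV}. By analytic perturbation theory \cite[Ch.~VII]{Ka}, the lowest eigenvalue is continuous in $\beta$, and as $\beta\to\infty$,
\[
\sqrt\beta\,(\TW-a_1)\to-2\int_0^\infty\psi_1^2\,dB .
\]
Here $a_1<0$ is the first zero of the Airy function and $\psi_1$ is the normalized unperturbed ground state. The limit is a nondegenerate normal variable. So $\mu\to a_1$ and $\sigma\asymp\beta^{-1/2}$ for large $\beta$.

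Altogether, for all $\beta>0$,
\begin{equation}\label{size}
K_0\asymp(1+L/\beta)^{2/3},\qquad K_0^2/\sigma\asymp\Gamma,\qquad K_0+K_*\le C\Gamma .
\end{equation}
As $\beta\to0$ or $\beta\to\infty$, we also have $|\mu|\sim K_0$ and $K_*/\Gamma\to0$. Finally, $\log n\le L+\log N$ implies $K/K_0\le C(\log N)^{2/3}$. Since $h\le CN^{-1/6}$, this gives
\begin{equation}\label{small}
\frac{\eta}{\delta K_0^2}\le C(h+\ep^{1/2})\frac{K^2}{K_0^2}\le CN^{-1/7},\qquad
h^4\le C\Delta h^2\frac K{K_0}\le C\Delta N^{-1/7}.
\end{equation}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{edge}]
Let $|s|\le K$ and $s'=\zeta(s)\pm C\eta$. By Lemma \ref{map}, $s'=s+\delta s^2/20+O(\eta)$. By \eqref{lc}--\eqref{small},
\[
|F_\beta(s')-F_\beta(s+\delta s^2/20)|\le C\eta/\sigma\le C\Delta N^{-1/7}.
\]
Next, $|s'-s|\le C\delta K^2$. Landau's inequality $\|F_\beta''\|_\infty^2\le C\|F_\beta'\|_\infty\|F_\beta'''\|_\infty$ and \eqref{der} give
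\begin{align*}
\delta\gamma\,|F_\beta''(s')-F_\beta''(s)|
&\le C\delta\gamma\,\|F_\beta''\|_\infty^{2/3}\bigl(\delta K^2\|F_\beta'''\|_\infty\bigr)^{1/3}\\
&\le C\delta K_*(\delta K^2/\sigma)^{1/3}
\le C\Delta\,K_*\Gamma^{-2/3}n^{-2/9}\log N .
\end{align*}
The definitions give $K_*\Gamma^{-2/3}\le C\min(1,\beta)^{-2/9}$, so this too is $O(\Delta N^{-1/7})$. Proposition \ref{main} and \eqref{small} now prove the theorem for $|s|\le K$.

By Lemma \ref{tails}, $F_\beta(-K/2)$ and $1-F_\beta(K/2)$ are $\omega(K)$. Apply Proposition \ref{main} at $\pm K$ and use \eqref{der} and monotonicity. It follows that $F_{n,\beta}(\tau(s))$ is within $Ch^4$ of $1$ for $s>K$, and within $Ch^4$ of $0$ for $s<-K$. The same holds for $F_\beta(s+\delta s^2/20)$ when $s\ge-1/\delta$. The term with $F_\beta''$ is $\omega(K)$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
\emph{Upper bound.} We may assume $\beta\le n^2$, since otherwise $\Delta\ge1$. The range $|s|>K$ was just treated. For $|s|\le K$, \eqref{lc} and \eqref{size} give
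\[
|F_\beta(s+\delta s^2/20)-F_\beta(s)|\le C\delta\sup_u u^2F_\beta'(u)\le C\Delta .
\]
Also $\delta\gamma|F_\beta''|\le C\delta K_*\le C\Delta$ by \eqref{der}. Now apply Theorem \ref{edge}.

\emph{Lower bound for $\be\!$ outside a compact interval, $\beta\le n^2$.} Let $\beta\notin[1/C_2,C_2]$, where $C_2$ is a large absolute constant. Then $|\mu|\asymp K_0$, and $|\mu|\le K$ if $C_1$ was chosen large enough. By \eqref{small}, $\zeta(\mu)-C\eta\ge\mu+\delta\mu^2/40$. Proposition \ref{main} and \eqref{lc} give
\[
F_{n,\beta}(\tau(\mu))-F_\beta(\mu)\ge c\min(1,\Delta)-C\delta K_*-Ch^4 .
\]
The two error terms together are $O(h^2)$, and they are also $O(\Delta K_*/\Gamma+\Delta N^{-1/7})$. They are thus at most half the first term when $C_2$ and $n_0$ are large.

\emph{Lower bound for $\beta\in[1/C_2,C_2]$.} On any fixed interval $[-r,r]$, Theorem \ref{edge} and \eqref{der} give
\[
F_{n,\beta}(\tau(s))-F_\beta(s)=\delta\Bigl(\frac{s^2}{20}F_\beta'(s)-\frac3{20\beta}F_\beta''(s)\Bigr)+o(\delta).
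\]
As $r\to\infty$, the integral of the bracket over $[-r,r]$ tends to $K_0^2/20$. By \eqref{lc} the convergence is uniform in these $\beta$. So the supremum is at least $c\delta$, and here $\delta\asymp\Delta$.

\emph{Lower bound for $\beta\ge n^2$.} Let $H_n^\infty$ have zero diagonal and off-diagonal entries $\sqrt{n-j}$. The entries of $\sqrt\beta\,(H_n-H_n^\infty)$ are uniformly subgaussian, so $\|H_n-H_n^\infty\|=O(\sqrt{\log n}/n)$ in probability. Hence $\tau^{-1}(\lambda_{\max})=s_n+o(\delta)$ in probability, uniformly for $\beta\ge n^2$, with a number $s_n$ independent of $\beta$. Likewise $\TW=a_1+o(\delta)$ in probability.

Take $\beta=n^2$ and $s_0=a_1-\delta a_1^2/40$ in Proposition \ref{main}. Then $\zeta_0-C\eta\ge a_1+c\delta$, so $F_{n,\beta}(\tau(s_0))\to1$. Thus $s_n\le s_0+o(\delta)$. At $s=a_1-\delta a_1^2/80$ we conclude that $F_{n,\beta}(\tau(s))-F_\beta(s)\to1$, uniformly for $\beta\ge n^2$.

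Finally, $\Delta\to0$ if and only if $\beta/n^{4/3}\to0$ and $n\beta/L^{5/2}\to\infty$. We may replace $L$ by $\log n$ here. They are comparable for $1/n\le\beta\le n^{-1/2}$, and both versions of the condition hold for larger $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gumbel}]
Under the hypotheses,
\[
\eta/\sigma\le C\bigl((\log n)^2/N+n^{-5/6}\log n\bigr)\to0,\qquad
\|\Psi-F_\beta\|_\infty\le Ch^2\to0 .
\]
By Proposition \ref{main}, $F_{n,\beta}(\tau(s))-F_\beta(\zeta(s))\to0$ uniformly on $[-K,K]$. This interval carries all but $o(1)$ of the mass. For $s\ge0$, the equation $ZZ'^2=\xi+\xi^2/4$ integrates to
\[
\tfrac23\zeta(s)^{3/2}=2m\,I\bigl(\tau(s)/\sqrt{2m}\bigr).
\]
Theorem \ref{ad} completes the proof.
\end{proof}

\section{Conclusion}

The finite $n$ law and its limit are survival probabilities of two diffusions, and a change of space and time makes these diffusions nearly identical. The term $s^2/20$ in the expansion comes from the cubic normal form \eqref{cfu}. The term $-3F_\beta''/(20\beta)$ comes from the fluctuation of the new clock. The identity $R(0,0)+\alpha(0,0)=0$ is the reason that no term of order $n^{-1/3}$ appears. In the language of \cite{Ch2}, the fine-tuning constant for $n$ eigenvalues is $\frac12-\frac1\beta$, that is, $-\frac12$, $0$ and $\frac14$ for GOE$_n$, GUE$_n$ and GSE$_n$.

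The two thresholds in Theorem \ref{rate} belong to the scaling \eqref{scale}. Corollary \ref{gumbel} shows that another scaling can work in a wider range. We do not claim that the exponent $\frac17$ in Theorem \ref{edge} is optimal; for $\beta=2$ the remainder is known to be $O(n^{-4/3})$ for $s$ bounded below \cite{Bo}. Our asymptotic results leave out $\beta<(\log n)^2/n$, although Theorem \ref{exact} holds there too.

\end{document}
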